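# Efficient Estimation in Structural Equation Models With Independent Latent Variables: When the Information Bound Is Attained and When It Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear structural equation models whose latent variables and errors are independent and have unknown distributions. We determine the nuisance tangent space at a class of self-decomposable latent laws. The class includes normal, Student, logistic and normal inverse Gaussian variables, and gamma factors measured with normal errors. At each such law, an empirical likelihood (EL)-weighted estimator with a growing number of estimated constraints attains the information bound of the unrestricted model. We then prove that no estimator can do this at all laws. Already in the errors-in-variables model with positive $C^\infty$ densities, every estimator misses the bound by any prescribed factor at some fixed law, although root-$n$ asymptotically normal estimators exist there.

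## 1. Introduction

A linear structural equation model (SEM), once solved for the observed vector $Z\in\mathbb R^p$, takes the form

$$Z=A_1(\theta)S_1+\dots+A_k(\theta)S_k,\qquad \theta\in\Theta\subset\mathbb R^q. \tag{1.1}$$

The blocks $S_j\in\mathbb R^{d_j}$ are latent factors, disturbances and measurement errors, and $\theta$ collects the loadings and path coefficients. From i.i.d. copies $Z_1,\dots,Z_n$, one usually estimates $\theta$ by minimizing a discrepancy between the sample covariance matrix and the one implied by (1.1). This uses only the fact that the blocks are uncorrelated.

Suppose that the blocks are independent, with unknown laws $F_1,\dots,F_k$. Independence is side information equivalent to infinitely many constraints. Wang and Peng (2023) [22] proposed to exploit such information through the EL-weights

$$\hat\pi_i=\frac1n\,\frac1{1+\hat\zeta^\top\hat u(Z_i)},\qquad i=1,\dots,n,$$

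where $\hat u$ is an estimated constraint function of growing dimension. Their approach builds on Owen (1990) [16] and Qin and Lawless (1994) [17]. Their independence constraints are computed from residuals and observed covariates. When $\sum d_j>p$, as in factor analysis, the blocks cannot be recovered from $Z$ and there are no residuals. This article asks whether independence can still be used fully, in the sense of the information bound of Bickel, et al. (1993) [2].

Identification in (1.1) was studied by Reiersøl (1950) [18], Kagan, Linnik and Rao (1973) [14], and Wang and Seigal (2026) [21]. Browne and Shapiro (1988) [5] proved that normal-theory inference is robust in this model. Erickson and Whited (2002) [10] and Bonhomme and Robin (2009) [4] constructed estimators from higher moments, and Ben-Moshe (2014) [1] from derivatives of the log characteristic function. Bickel and Ritov (1987) [3] obtained efficient estimators in the errors-in-variables model when the errors are known to be normal. Chen and Bickel (2006) [9] did so in independent component analysis, where $\sum d_j=p$. We know of no published efficiency result for $\sum d_j>p$ with all the laws unspecified.

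Estimators based on moment conditions are efficient when the conditions span the right subspace, see Carrasco and Florens (2014) [7]. The difficulty is to decide whether they do. A function $s$ orthogonal to the natural constraints has a normalized Fourier transform of the form

$$E(s(Z)e^{it^\top Z})/E(e^{it^\top Z})=\sum_j u_j(A_j^\top t).$$

This looks like a sum of nuisance scores, but the individual terms need not correspond to square-integrable functions. We show that for a large class of laws the sum is nevertheless a limit of scores. This yields an efficient estimator that estimates no density.

We also construct smooth laws at which the bound cannot be attained. Ritov and Bickel (1990) [19] gave the classical examples of unattainable bounds, in which the root-$n$ rate itself fails. Here the rate is attained and the constant is not.

Section 2 presents the estimator and the theorems. Section 3 checks the conditions in examples, and Section 4 contains the proofs.

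## 2. The main results

Let $k\ge2$, let $\Theta$ be compact, and let the true $\theta$ be an interior point. Write $P$ for the law of $Z$, $P_n$ for the empirical measure, and $\varphi,\varphi_j$ for the characteristic functions of $Z,S_j$. Let $E_j(\vartheta)$ be the column space of $A_j(\vartheta)$. Let $\mathcal I_d(\vartheta)$ be the space of real homogeneous polynomials of degree $d$ that vanish on $\bigcup_jE_j(\vartheta)$. We omit the argument when $\vartheta=\theta$, and assume the following throughout.

**(A)** On an open set containing $\Theta$, the $A_j$ are $C^\infty$ and of full column rank, the $E_j$ span $\mathbb R^p$, $E_j\cap E_l=\{0\}$ for $j\ne l$, and $\dim\mathcal I_d$ is constant for each $d\le k$.

The model places no restriction on $F=(F_1,\dots,F_k)$. A *path* is a family $(\theta_\epsilon,F_\epsilon)$, $\epsilon\ge0$, starting at $(\theta,F)$ and satisfying

$$\theta_\epsilon=\theta+\epsilon h+o(\epsilon),\qquad \int\Big(\sqrt{dP_\epsilon}-\sqrt{dP}-\tfrac12\epsilon s\sqrt{dP}\Big)^2=o(\epsilon^2). \tag{2.1}$$

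Only the observed law is required to be differentiable. A *gradient* is a centered square-integrable $\psi$ with $E(\psi s)=h$ for every path. Its projection onto the closed linear span of the scores $s$ is the *efficient influence function*. The covariance matrix $V_{\rm eff}$ of this projection is the *information bound*. An estimator is *efficient* if it is asymptotically linear with the efficient influence function.

**The constraints.** Locally on $\{\varphi\neq0\}$ we have $\log\varphi(t)=\sum_j\log\varphi_j(A_j^\top t)$. Hence $Q(\partial)\log\varphi=0$ for $Q\in\mathcal I_d$, in the sense of distributions. We turn these equations into smooth bounded functionals.

Fix a $C^\infty$ probability density $\omega$ supported in the unit ball. Fix a $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty]$. For a law $P'$ with characteristic function $\varphi'$, put $\beta_\delta(P')=\int\min(2,\delta|z|)\,dP'$ and consider

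$$\chi\Big(\frac{\delta+\beta_\delta(P')}{|\varphi'(t_0)|}\Big)\int\log\frac{\varphi'(t_0+\delta y)}{\varphi'(t_0)}\;Q_\vartheta(\partial)\omega(y)\,dy. \tag{2.2}$$

Here $t_0\in\mathbb Q^p$, $1/\delta\in\mathbb N$, and $Q_\vartheta$ is the orthogonal projection onto $\mathcal I_d(\vartheta)$ of a monomial of degree $d\in\{1,\dots,k\}$. By (A), $Q_\vartheta$ is smooth in $\vartheta$. The expression is defined as zero when the first factor vanishes. Otherwise the ratio is within $1/2$ of $1$, and we use the principal logarithm.

Enumerate the real and imaginary parts of (2.2) as $G_a(P',\vartheta)$, $a\ge1$. They all vanish at $(P,\theta)$. Each has the form

$$G_a(P',\vartheta)=\int_{|y|\le1}H_a(P'f_{ay},\vartheta,y)\,dy,\qquad f_{ay}(z)=\big(\min(2,\delta|z|),\,e^{it_0^\top z},\,e^{i(t_0+\delta y)^\top z}\big),$$

where $H_a$ is smooth in its first argument near the compact convex set $\{(\beta,u,w):|w-u|\le\beta\le2,\ |u|\le1,\ |w|\le1\}$. Rescale $G_a$ so that $H_a$ and its derivatives of order at most three are bounded by $2^{-a}$. The influence function of $G_a$ is

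$$g_a(z;P',\vartheta)=\int_{|y|\le1}\partial_1H_a(P'f_{ay},\vartheta,y)\cdot(f_{ay}(z)-P'f_{ay})\,dy.$$

Set $G=(G_a)$, $g=(g_a)$, $J=\partial G/\partial\vartheta^\top$ and $\Omega=\int gg^\top dP'$. Without arguments, these are evaluated at $(P,\theta)$. The identification condition is

**(I)** The only zero of $G(P,\cdot)$ in $\Theta$ is $\theta$, and $Jh=0$ implies $h=0$.

**The estimator.** Keep the first $m_n$ constraints, and let $\tilde\theta$ minimize $|G(P_n,\cdot)|$ over $\Theta$. Let $\hat J,\hat\Omega$ be evaluated at $(P_n,\tilde\theta)$, and put $\hat u(z)=G(P_n,\tilde\theta)+g(z;P_n,\tilde\theta)$. Let $\hat\zeta$ maximize

$$\frac1n\sum_{i=1}^n\log\big(1+\zeta^\top\hat u(Z_i)\big)-\frac{\lambda_n}2|\zeta|^2\quad\text{subject to}\quad\hat J^\top\zeta=0. \tag{2.3}$$

The EL-weighted estimator is

$$\hat\theta=\tilde\theta-(\hat J^\top\hat J)^{-1}\hat J^\top\,\frac1n\sum_{i=1}^n\frac{\hat u(Z_i)}{1+\hat\zeta^\top\hat u(Z_i)}. \tag{2.4}$$

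The restriction in (2.3) removes the first-order effect of $\tilde\theta$ on the weights. The penalty is a regularization in the manner of Carrasco and Florens (2000) [6]. The first result is preparatory and needs no moments.

**Theorem 2.1.** *Assume (I). Let $m_n\uparrow\infty$, $\lambda_n\downarrow0$ and $n\lambda_n^5\to\infty$. Then there is a gradient $\psi$ such that*

$$\hat\theta=\theta+\frac1n\sum_{i=1}^n\psi(Z_i)+o_p(n^{-1/2}).$$

*Thus $\sqrt n(\hat\theta-\theta)\Longrightarrow\mathcal N(0,V)$ with $V=E(\psi\psi^\top)$. Moreover $(\hat J^\top(\hat\Omega+\lambda_nI)^{-1}\hat J)^{-1}\to V$ in probability, and*

$$E(g\psi^\top)+JV=0. \tag{2.5}$$

For efficiency we impose conditions on the true laws. They do not restrict the model, and the estimator does not use them.

**(L1)** Each $S_j$ is infinitely divisible, with a density $f_j$, a finite second moment and Lévy measure $\nu_j$. For every $\rho\in(0,1)$, the image of $\nu_j$ under $x\mapsto\rho x$ has a density $r_{j\rho}<1$ with respect to $\nu_j$, and

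$$\int\frac{\min(1,|x|^2)}{1-r_{j\rho}(x)}\,\nu_j(dx)<\infty.$$

**(L2)** Call $S_j$ *smooth* if $\varphi_j(\tau)/\varphi_j(\rho\tau)=O(|\tau|^{-N})$ for all $N$ and all $\rho\in(0,1)$. The spaces $E_j$ of the smooth blocks span $\mathbb R^p$.

**(L3)** For each $j$, at least one of the following holds.

- (a) The normal component of $A_jS_j$, or that of $Z-A_jS_j$, has a covariance matrix whose range contains $E_j$.
- (b) There is a constant $C$ with $f_j(x+y)\le Ce^{C|y|}f_j(x)$ for all $x,y$.

Condition (L1) is a slight strengthening of self-decomposability, for which see Sato (1999) [20]. It implies that $\varphi$ has no zeros. Let $\mathcal T$ be the closed linear span of the nuisance scores $E(\sigma(S_j)|Z)$, with $\sigma$ bounded and centered. Write $\hat s(t)=E(s(Z)e^{it^\top Z})$.

**Theorem 2.2.** *Assume (L1)–(L3). For a centered $s\in L_2(P)$, the following are equivalent.*

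1. *$s\in\mathcal T$.*
2. *$E(g_as)=0$ for every $a$.*
3. *$Q(\partial)(\hat s/\varphi)=0$ in the sense of distributions, for all $Q\in\mathcal I_d$ and $1\le d\le k$.*

So the constraints (2.2) exhaust the information in independence.

**Theorem 2.3.** *Assume (L1)–(L3) and the conditions of Theorem 2.1. Then $\hat\theta$ is efficient, and $V=V_{\rm eff}$.*

**Remark 2.1.** The proof shows that the bound is determined by paths that move $\theta$ and multiply the latent densities by bounded factors. By the convolution theorem, no estimator regular along these paths improves on $\hat\theta$. This covers estimators built from covariances or from cumulants of any order.

One may hope that a better estimator would make conditions on $F$ unnecessary. This fails already in the errors-in-variables model

$$Z=(S_1+S_3,\;S_2+\theta S_3)^\top,\qquad\theta\in[1/2,3]. \tag{2.6}$$

**Theorem 2.4.** *There is a constant $c>0$ with the following property. For every $v>0$, the model (2.6) contains a family $\mathcal P_v$ such that:*

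1. *At every member, the latent densities are positive and $C^\infty$ with finite variances, and (I) holds.*
2. *At every member, a gradient exists and $V_{\rm eff}\le v$.*
3. *For every sequence of estimators $T_n$, there is a member at which*

$$\limsup_{n\to\infty}P\big(\sqrt n\,|T_n-\theta|\ge c\big)\ge1/3.$$

*In particular, if $v<c^2/3$, no estimator is efficient at every member of $\mathcal P_v$.*

**Remark 2.2.** The law in part 3 does not depend on $n$, and $T_n$ need not be regular. Part 2 takes account of all paths (2.1), so the gap is not caused by a tangent set that is too small.

**Remark 2.3.** We do not characterize all laws at which $\hat\theta$ is efficient. Finite normal mixtures and compactly supported laws lie outside (L1). The latent characteristic functions in Theorem 2.4 vanish on intervals.

## 3. Examples and side information

**Example 1.** Consider the LISREL model

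$$\eta=B\eta+\Gamma\xi+\zeta,\qquad Y=\Lambda_y\eta+\varepsilon,\qquad X=\Lambda_x\xi+\delta.$$

Take as blocks $\xi$, $\zeta$ and the individual measurement errors. Then $Z=(Y^\top,X^\top)^\top$ satisfies (1.1) with

$$A_\xi=\begin{pmatrix}\Lambda_y(I-B)^{-1}\Gamma\\ \Lambda_x\end{pmatrix},\qquad A_\zeta=\begin{pmatrix}\Lambda_y(I-B)^{-1}\\0\end{pmatrix},$$

and with coordinate vectors for the errors. Coordinates within a block may be dependent. The dimensions in (A) are locally constant on an open dense set of parameters, because rank is lower semicontinuous.

With finite second moments, (I) follows from identification by the covariance structure. Let $\mathcal C(\vartheta)$ consist of the matrices $\sum_jA_j(\vartheta)C_jA_j(\vartheta)^\top$ with $C_j$ symmetric. Let $\dot\Sigma_h$ be the derivative of $\Sigma=\operatorname{Var}(Z)$ in the direction $h$, with $F$ fixed. Take $t_0=0$ and $d=2$ in (2.2), divide by $\delta^2$, and let $\delta\to0$. This shows that $G(P,\vartheta)=0$ implies $\Sigma\in\mathcal C(\vartheta)$, and that $Jh=0$ implies $\dot\Sigma_h\in\mathcal C(\theta)$. Hence (I) holds if these inclusions force $\vartheta=\theta$ and $h=0$.

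**Example 2.** In (2.6), condition (A) holds, but covariances do not identify $\theta$. The space $\mathcal I_3(\vartheta)$ is spanned by $Q(x)=x_1x_2(x_2-\vartheta x_1)$, and near the origin

$$Q(\partial)\log\varphi(t)=\theta(\theta-\vartheta)(\log\varphi_3)'''(t_1+\theta t_2).$$

Therefore (I) holds whenever $S_3$ is neither normal nor constant.

**Example 3.** For a scalar block with $\nu(dx)=\ell(x)|x|^{-1}dx$, we have $r_\rho(x)=\ell(x/\rho)/\ell(x)$.

- For the normal law, $\nu=0$.
- For the gamma and Laplace laws, $\ell$ is exponential, so $1-r_\rho\asymp\min(1,|x|)$.
- For the logistic, normal inverse Gaussian and Student laws, $\ell$ is continuous and strictly decreasing in $|x|$ on each half-line. It is asymptotic to a multiple of $1/|x|$ at zero. At infinity it decays exponentially or as a negative power. Thus $\sup_xr_\rho(x)<1$. See Halgreen (1979) [12] for the last two families.

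All these laws satisfy (L1), the Student law when it has more than two degrees of freedom. The normal law is smooth and satisfies (L3)(a). The three laws in the last item are smooth and satisfy (L3)(b). So Theorem 2.3 covers every combination of these four families. If each observed variable has a normal measurement error, (L2) and (L3) are automatic, and the other blocks need only satisfy (L1).

## 4. Proofs

We first treat the estimator, then the tangent space, and finally the counterexample. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 4.1. Proof of Theorem 2.1

Put $d(P',P)^2=\sum_a2^{-a}\int_{|y|\le1}|P'f_{ay}-Pf_{ay}|^2dy$. Taylor's theorem gives, in $\ell_2$ norm and uniformly in $\vartheta$,

$$G(P',\vartheta)=G(P,\vartheta)+\int g(z;P,\vartheta)\,dP'+O\big(d(P',P)^2\big). \tag{4.1}$$

Also $G$, $J$ and $g(z;\cdot,\cdot)$ are bounded, Lipschitz in $d$, and locally Lipschitz in $\vartheta$, uniformly in $z$.

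Along a path, $G(P_\epsilon,\theta_\epsilon)=0$, and $P_\epsilon-P=\epsilon sP+o(\epsilon)$ in total variation. Hence (4.1) yields

$$E(gs)+Jh=0\quad\text{for every path.} \tag{4.2}$$

*The influence function.* Truncate $g,J,\Omega$ to $m_n$ coordinates, and set

$$W_n=\Omega+\lambda_nI,\qquad V_n=(J^\top W_n^{-1}J)^{-1},\qquad L_n=V_nJ^\top W_n^{-1}.$$

These exist for large $n$ by (I). Every $L$ with $LJ=I$ satisfies

$$LW_nL^\top=V_n+(L-L_n)W_n(L-L_n)^\top.$$

Apply this at $n'>n$, with $L$ equal to $L_n$ padded by zeros. It follows that $V_n$ decreases to a limit $V$ and that $E|L_ng-L_{n'}g|^2\le\operatorname{trace}(V_n-V_{n'})$. So $-L_ng$ converges in $L_2(P)$ to some $\psi$, which is a gradient by (4.2).

Since $L_nW_nL_n^\top=V_n$, we have $|L_n|=O(\lambda_n^{-1/2})$. Passing to the limit coordinatewise in $\Omega L_n^\top=JV_n-\lambda_nL_n^\top$ proves (2.5). Multiplying (2.5) by $L_n$ and letting $n\to\infty$ gives $E(\psi\psi^\top)=V$.

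*The preliminary estimator.* By (I) and compactness, a fixed finite set of constraints satisfies $|G(P,\vartheta)|\ge c|\vartheta-\theta|$ on $\Theta$. Since $E\,d(P_n,P)^2=O(1/n)$, we obtain $\tilde\theta-\theta=O_p(n^{-1/2})$. Then $\hat J-J$ and $\hat\Omega-\Omega$ are $O_p(n^{-1/2})$ in operator norm. The average of the $\hat u(Z_i)$ is

$$\bar u=G(P_n,\tilde\theta)=P_ng+J(\tilde\theta-\theta)+O_p(n^{-1}). \tag{4.3}$$

*The weights.* Compare (2.3) with its value at zero and use $\log(1+x)\le x$. This gives $|\hat\zeta|\le2|\bar u|/\lambda_n=O_p(\lambda_n^{-1}n^{-1/2})$. As $\hat u$ is bounded, the weighted average $u^*$ in (2.4) satisfies

$$u^*=\bar u-\hat\Omega\hat\zeta+O_p(\lambda_n^{-2}n^{-1}).$$

The first-order condition of (2.3) says that $u^*-\lambda_n\hat\zeta$ lies in the range of $\hat J$. By (2.4), it equals $\hat J(\tilde\theta-\hat\theta)$. Thus $\tilde\theta-\hat\theta=O_p(\lambda_n^{-1}n^{-1/2})$, and

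$$J(\tilde\theta-\hat\theta)+W_n\hat\zeta=\bar u+O_p(\lambda_n^{-2}n^{-1}).$$

Multiply by $L_n$, and note that $L_nW_n\hat\zeta=V_n(J-\hat J)^\top\hat\zeta=O_p(\lambda_n^{-1}n^{-1})$. With (4.3), this gives

$$\hat\theta-\theta=-L_nP_ng+O_p(\lambda_n^{-5/2}n^{-1})=P_n\psi+o_p(n^{-1/2}).$$

Finally, $\hat J^\top(\hat\Omega+\lambda_nI)^{-1}\hat J-V_n^{-1}=O_p(\lambda_n^{-2}n^{-1/2})=o_p(1)$, and $V_n$ is bounded. So the variance estimator is consistent. $\square$

### 4.2. Proofs of Theorems 2.2 and 2.3

Let $\mathcal H$ be the space of functions $R=\hat s/\varphi$, with $s$ complex and square integrable, normed by $\|R\|=\|s\|_{L_2(P)}$. It is a Hilbert space of continuous functions with reproducing kernel

$$\varphi(t-t')/\big(\varphi(t)\varphi(-t')\big).$$

A bounded sequence in $\mathcal H$ that converges pointwise converges weakly. Every closed subspace is therefore closed under such limits.

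**Lemma 4.1.** *Let $X$ be infinitely divisible with a rapidly decreasing characteristic function. For every $N$, $X$ is distributed as a sum $X_1+\dots+X_N+X'$ of independent vectors, where $X_1,\dots,X_N$ have a Schwartz density $f$ with $\int(1+|x|^2)|\nabla f|^2/f<\infty$.*

*Proof.* Let $X'$ be the compound Poisson part formed by the jumps of size greater than one. Its characteristic function is bounded away from zero. The remaining characteristic function is thus rapidly decreasing, and all derivatives of its logarithm grow at most polynomially. Its $N$th root is a Schwartz function, and so is the corresponding density $f$.

Let $M(x)$ be the supremum of $|D^2f|$ on the unit ball at $x$. Since $f\ge0$, Taylor's theorem gives $|\nabla f|\le f/a+Ma/2$ for $0<a\le1$. Optimizing in $a$ gives $|\nabla f|^2\le Cf(f+M)$, as in Glaeser (1963) [11]. The integral is therefore finite. $\square$

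**Lemma 4.2.** *Assume (L1) and (L2). Let $0<\rho<1$ and $R\in\mathcal H$.*

- *(a) $\|R(\rho\,\cdot)\|\le\|R\|$, and $\|R(\rho\cdot+y)\|\le e^{C_\rho(1+|y|^2)}\|R\|$ for $y\in\mathbb R^p$.*
- *(b) For each polynomial $Q$, $\sup_{0\le\sigma\le\rho}\|Q\,R(\sigma\,\cdot)\|\le C_{Q,\rho}\|R\|$. In particular, $\mathcal H$ contains the polynomials.*
- *(c) If $j$ satisfies (L3)(a) and $Q(t)=(A_j^\top t)^\alpha$, one may take $C_{Q,\rho}=C_\rho^{|\alpha|}\sqrt{\alpha!}$.*

For normal laws, part (a) is the boundedness of affine composition operators on Fock space, see Carswell, MacCluer and Schuster (2003) [8].

*Proof.* (a) By the Lévy–Khintchine formula, the kernel of $\mathcal H$ is $\exp\sum_jB_j(A_j^\top t,A_j^\top t')$. Dropping the index $j$, and writing $\Phi$ for the covariance matrix of the normal component,

$$B(\tau,\tau')=\tau^\top\Phi\tau'+\int(e^{i\tau^\top x}-1)(e^{-i\tau'^\top x}-1)\,\nu(dx).$$

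For $y\in\mathbb R^{d_j}$, define two elements of $\mathbb C^{d_j}\oplus L_2((1-r_\rho)\nu)$:

$$e_\tau=\Big(\sqrt{1-\rho^2}\,\Phi^{1/2}\tau,\ e^{i\tau^\top x}-1\Big),\qquad w=\Big(\frac{\rho\,\Phi^{1/2}y}{\sqrt{1-\rho^2}},\ \frac{(1-e^{-iy^\top x/\rho})\,r_\rho}{1-r_\rho}\Big).$$

By (L1), $\|w\|^2+B(y,y)\le C_\rho(1+|y|^2)$, and the left side vanishes at $y=0$. Direct expansion gives

$$B(\tau,\tau')=B(\rho\tau,\rho\tau')+\langle e_\tau,e_{\tau'}\rangle,$$

$$B(\rho\tau+y,\rho\tau'+y)=B(\rho\tau,\rho\tau')+\langle e_\tau,w\rangle+\langle w,e_{\tau'}\rangle+B(y,y).$$

Consequently,

$$B(\tau,\tau')+\|w\|^2+B(y,y)=B(\rho\tau+y,\rho\tau'+y)+\langle e_\tau-w,e_{\tau'}-w\rangle.$$

Sum over the blocks and exponentiate. By the Schur product theorem, the kernel of $\mathcal H$ composed with $t\mapsto\rho t+y$ is dominated, in the positive definite order, by $e^{C_\rho(1+|y|^2)}$ times the kernel itself. The factor is $1$ when $y=0$. This proves (a).

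(b) Since $R(\sigma t)=R((\sigma/\rho)\rho t)$, part (a) reduces the claim to $\sigma=\rho$. By (L1) we may write $Z=\rho Z'+X$, where $Z'\sim P$ and $X$ is infinitely divisible and independent of $Z'$. Suppose that $U$ is square integrable, $(U,X)$ is independent of $Z'$, and

$$E(Ue^{it^\top X})=Q(t)\,E(e^{it^\top X}).$$

If $R=\hat s/\varphi$, then $Q(t)R(\rho t)$ corresponds to $E(s(Z')U|Z)$. Its norm is at most $\|U\|_2\|R\|$. By (L2), Lemma 4.1 applies to $X$. For $Q(t)=t_{l_1}\cdots t_{l_N}$, take $U=\prod_{a=1}^Ni(\partial_{l_a}f/f)(X_a)$.

(c) Now $X$ has an independent summand $A_jX_0$ with $X_0\sim\mathcal N(0,c_\rho I)$. Take for $U$ the appropriate multiple of the Hermite polynomial of index $\alpha$ in $X_0$. Its norm is $c_\rho^{-|\alpha|/2}\sqrt{\alpha!}$. $\square$

Let $\mathcal H_j\subset\mathcal H$ be the closure of the functions corresponding to $E(\sigma(S_j)|Z)$, with $\sigma\in L_2(F_j)$ complex.

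**Lemma 4.3.** *Assume (L1)–(L3). If $R\in\mathcal H$ is a function of $\tau=A_j^\top t$ only, then $R\in\mathcal H_j$.*

*Proof.* Let $\gamma_\delta$ be the $\mathcal N(0,\delta I)$ density, and put

$$R_1(t)=\int R(\rho t+y)\gamma_\delta(y)\,dy.$$

For small $\delta$, Lemma 4.2(a) shows that $R_1\in\mathcal H$, with norm bounded as $\delta\to0$. Also $|R|\le\|R\|/|\varphi|\le Ce^{C|t|^2}$. Thus $R$ is recovered by weak limits, first as $\delta\to0$ and then as $\rho\to1$. It suffices to treat $R_1=u(\tau)$. The function $u$ extends to an entire function with $|u(\tau)|\le Ce^{C|\tau|^2}$ on $\mathbb C^{d_j}$.

*Case (L3)(b).* The translate of $P$ by $A_jx$ is at most $Ce^{C|x|}P$. Hence multiplication by $e^{i\tau^\top x}$ has norm at most $Ce^{C|x|}$ on $\mathcal H$. By a shift of contour, $e^{-|\tau|^4}$ is the Fourier transform of a function that decays faster than every exponential. Multiplication by $e^{-|\epsilon\tau|^4}$ is therefore bounded uniformly in $\epsilon\le1$, and $u(\tau)e^{-|\epsilon\tau|^4}\to u(\tau)$ weakly.

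The same contour shift shows that $u(\tau)e^{-|\epsilon\tau|^4}$ is the Fourier transform of a function $\lambda$ with faster than exponential decay. It corresponds to $\sigma=(\lambda*f_j)/f_j$, which is bounded by (L3)(b). Hence $R_1\in\mathcal H_j$.

*Case (L3)(a).* Move derivatives onto $\gamma_\delta$. The Cauchy–Schwarz inequality, Lemma 4.2(a), and the identity $\int(\partial^\alpha\gamma_\delta)^2/\gamma_\delta=\delta^{-|\alpha|}\alpha!$ give

$$\|(\partial^\alpha u)(\tau)\|\le C^{|\alpha|+1}\sqrt{|\alpha|!}.$$

By Lemma 4.2(c), uniformly for $\sigma$ in a compact subset of $[0,1)$,

$$\Big\|\frac{\partial^N}{\partial\sigma^N}u(\sigma\tau)\Big\|=\Big\|\sum_{|\alpha|=N}\frac{N!}{\alpha!}\tau^\alpha(\partial^\alpha u)(\sigma\tau)\Big\|\le C^{N+1}N!.$$

So the Taylor series in $\sigma$, which converge pointwise, also converge locally in $\mathcal H$. The map $\sigma\mapsto u(\sigma\tau)$ is thus real analytic from $[0,1)$ to $\mathcal H$. Its Taylor coefficients at zero are polynomials in $\tau$. By analytic continuation and a weak limit as $\sigma\to1$, $R_1$ lies in the closed span of these polynomials.

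It remains to show that $\tau^\alpha\in\mathcal H_j$. Write $Z=A_jX_0+Z''$ with $X_0\sim\mathcal N(0,cI)$ independent of $Z''$. Then $\tau^\alpha$ corresponds to $E(U|Z)$, where $U$ is a multiple of a Hermite polynomial in $X_0$. If $X_0$ can be taken as a summand of $S_j$, use $\sigma(S_j)=E(U|S_j)$.

Otherwise take $A_jX_0$ as a summand of $Z_{-j}=Z-A_jS_j$. Let $f\in L_2(P)$ satisfy $E(f|S_j)=0$, and put $m(x)=Ef(A_jx+Z_{-j})$. For $F_j$-almost every $x$, the integrand is square integrable and $m(x)=0$. The normal change-of-measure formula at one such point shows that $m$ is real analytic on $\mathbb R^{d_j}$. Since $F_j$ has a density, $m\equiv0$. Now $E(fU)$ is a multiple of $\int\partial^\alpha m\,dF_j=0$. By duality, $\tau^\alpha\in\mathcal H_j$. $\square$

**Proof of Theorem 2.2.** Differentiability in quadratic mean is preserved under measurable maps, and scores are replaced by conditional expectations, see Le Cam and Yang (1988) [15]. The generators of $\mathcal T$ are therefore scores of paths with $h=0$. So 1 implies 2 by (4.2).

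Assume 2, and put $R=\hat s/\varphi$. For $t_0$ in a bounded set and $\delta$ small, the cutoff in (2.2) is identically one near $P$. Orthogonality then reads

$$\int R(t_0+\delta y)\,Q(\partial)\omega(y)\,dy=0.$$

By continuity this extends to irrational $t_0$. Thus $Q(\partial)$ annihilates the mollifications of $R$ on bounded sets. Letting $\delta\to0$ gives 3.

Assume 3. We show that $R$ belongs to the closure of $\sum_j\mathcal H_j$. Taking real parts and centering then gives 1.

By Lemma 4.2(a) and weak limits, we may replace $R$ by $\int R(\rho\cdot+\delta y)\omega(y)\,dy$. This function satisfies the same differential equations. So assume that $R$ is $C^\infty$, with all its derivatives in $\mathcal H$.

The equations in 3 say that the derivative tensor $D^dR(t)$ lies in the complexification of $\sum_j\operatorname{Sym}^d(E_j)$, for $d\le k$. This sum is direct when $d\ge k-1$. Indeed, by (A), a linear form on $E_j$ extends to one that vanishes on any prescribed $E_l$, $l\ne j$. Hence a product of $d\ge k-1$ linear forms on $E_j$ extends to a polynomial that vanishes on all the other spaces.

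Put $N=k-1$, and decompose $D^NR=\sum_jT_j$ and $D^{N+1}R=\sum_jT_j'$. The entries of $T_j$ are linear combinations of derivatives of $R$, so they lie in $\mathcal H$. By uniqueness of the decomposition, the derivative of $T_j$ in a direction $y$ is the contraction of $T_j'$ with $y$. This vanishes for $y\perp E_j$. Therefore $T_j$ depends on $A_j^\top t$ only.

For $\rho<1$, Taylor's formula gives

$$R(\rho t)=\sum_{d<N}\frac{\rho^d}{d!}D^dR(0)[t^{\otimes d}]+\sum_j\int_0^\rho\frac{(\rho-\sigma)^{N-1}}{(N-1)!}\,T_j(\sigma t)[t^{\otimes N}]\,d\sigma.$$

The first sum splits into polynomials in the separate variables $A_j^\top t$. The $j$th integral is a function of $A_j^\top t$. Each of these terms belongs to $\mathcal H$ by Lemma 4.2(b), and hence to its $\mathcal H_j$ by Lemma 4.3. Letting $\rho\to1$ completes the proof. $\square$

**Proof of Theorem 2.3.** We first check that moving $\theta$ with $F$ fixed is a path. Write $Z=AS$, with $A=(A_1,\dots,A_k)$. By (L2), $A$ has a right inverse $A^-$ whose range lies in the coordinates of the smooth blocks. Then

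$$A(\theta+\epsilon h)S=AM_\epsilon S,\qquad M_\epsilon=I+A^-\big(A(\theta+\epsilon h)-A\big).$$

A smooth block has a rapidly decreasing characteristic function and a finite second moment. By Lemma 4.1 and Jensen's inequality, $\int(1+|x|^2)|\nabla f_j|^2/f_j<\infty$.

Given the other blocks, $M_\epsilon$ transforms the smooth blocks affinely, with a shift that is linear in the other blocks and so square integrable. Hence the law of $M_\epsilon S$ is differentiable in quadratic mean. So is that of $AM_\epsilon S$, with a score $s_h$, say. Linear changes of variables act strongly continuously on root densities. We may therefore also multiply each $f_j$ by $1+\epsilon\sigma_j$, with $\sigma_j$ bounded and centered, and the scores add.

Fix $b\in\mathbb R^q$ and put $h=Vb$. By (2.5) and (4.2), $b^\top\psi-s_h$ is orthogonal to every $g_a$. By Theorem 2.2 it lies in $\mathcal T$. Thus the components of the gradient $\psi$ lie in the closed linear span of the scores, and $\psi$ is the efficient influence function. $\square$

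### 4.3. Proof of Theorem 2.4

We build laws at which an infinite telescoping series in $\log|\varphi|$ determines the slope very precisely. The series can be differentiated along every path, which makes the bound small. Infinitely many groups of its terms are hidden by random signs, which prevents its estimation. The use of random signs follows Ritov and Bickel (1990) [19] and Ingster and Suslina (2003) [13].

**Step 1: the frequencies.** Introduce the generators $D$, $w_1$ and, for each level $N\ge1$, the generators $x_N$, $y_N$ and $v_{Ni}$, $1\le i\le N^3$. Let $D$ be a large multiple of $40$.

Choose the others in order, level by level. Each is the least positive multiple of $40$ such that no nontrivial integer combination of the generators chosen so far vanishes, when the absolute values of its coefficients sum to at most $12$. The number of excluded values is polynomial in the number of earlier generators. So $w_1\le C$ and the generators of level $N$ are at most $CN^C$, with $C$ independent of $D$.

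Put $w_{N+1}=x_N+y_N$ and $D_\pm=D\pm w_1/2$. Below, $v$ ranges over the $v_{Ni}$, and $w$ over $\{w_N,x_N,y_N\}$ for the same $N$. Define three sets, each consisting of $0$, the listed numbers, and their negatives:

$$\begin{aligned}
\mathcal X_1&:\quad x_N,\quad (v+w)/2,\quad w_1/2,\quad D_-;\\
\mathcal X_2&:\quad y_N,\quad (v-w)/2,\quad w_1,\quad D;\\
\mathcal X_3&:\quad w_N,\quad x_N,\quad y_N,\quad v,\quad D_+,\quad D_-.
\end{aligned}$$

A signed sum of at most three of these numbers either vanishes identically in the generators or has modulus at least $20$.

Call $(x,y)\in\mathcal X_1\times\mathcal X_2$ *resonant* if $x+y\in\mathcal X_3$. Apart from $(0,0)$ and an overall change of sign, the resonant pairs are

$$\begin{aligned}
\text{level }0&:\quad(0,w_1),\quad(D_-,0),\quad(D_-,w_1),\quad(\pm w_1/2,D);\\
\text{level }N&:\quad(x_N,0),\quad(0,y_N),\quad(x_N,y_N),\quad\big(\tfrac{v+w}2,\pm\tfrac{v-w}2\big).
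\end{aligned}\tag{4.4}$$

To see this, note that if one coordinate contains $v/2$, the other must contain the same $v$. Their sum is then $\pm(v+(w-w')/2)$ or $\pm(w+w')/2$, which lies in $\mathcal X_3$ only if $w=w'$. The pairs without $v$ are read off from the lists.

**Step 2: the laws.** Let $K$ be the density proportional to the convolution of $(\sin(x/4)/x)^4$ with the standard normal density. It is even and $C^\infty$, has finite Fisher information, and satisfies $K(x)\asymp(1+|x|)^{-4}$. Its characteristic function $\kappa$ is positive on $(-1,1)$, vanishes elsewhere, and is $1+O(\tau^2)$ at zero. Let $\chi_0$ be even and $C^\infty$, equal to $1$ on $[-3,3]$, and supported in $[-4,4]$.

Let $\mathbb B=\{4,16,64,\dots\}$. The family is indexed by numbers $b_N\in\{0,1/4\}$, $N\ge1$, and signs $\sigma_{Ni}=\pm1$, $N\in\mathbb B$. Set

$$o_N=\sum_{M\ge N}2^{N-M}b_M\in[0,\tfrac12],\qquad\theta=1+o_1/D,\qquad a_N=\eta\,2^{-N/6},$$

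where $\eta>0$ is small. Note that $o_N-o_{N+1}/2=b_N$.

Define even functions $c_j$ on $\mathcal X_j$ by $c_j(0)=1$ and

$$\begin{gathered}
c_3(w_N)=a_Ne^{o_N},\qquad c_3(v)=c_3(x_N)=c_3(y_N)=a_Ne^{o_{N+1}/2},\\
c_1(x_N)=c_2(y_N)=c_1\big(\tfrac{v+w}2\big)=a_Ne^{-o_{N+1}/2},\qquad c_2\big(\tfrac{v-w}2\big)=a_N,\\
c_2(w_1)=\eta e^{-o_1},\qquad c_3(D_+)=\eta e^{o_1},\qquad c_1(w_1/2)=c_1(D_-)=c_2(D)=c_3(D_-)=\eta.
\end{gathered}$$

We make one modification. For $N\in\mathbb B$, multiply $c_1((v_{Ni}+w_N)/2)$ by $\sigma_{Ni}2^{-N/2}/N$. The $2N^3$ pairs in (4.4) with such a first coordinate are called *damped*.

Put $y^*=y/\theta$ for $y\in\mathcal X_2$, except that $(\pm D)^*=\pm D$. Put $\kappa_x=\kappa$ for $x\in\mathcal X_3$, except that $\kappa_{\pm D_-}=\chi_0$ and $\kappa_{\pm D_+}(\tau)=e^{\mp\tau}\chi_0(\tau)$. Define

$$\varphi_1(\tau)=\sum_{x\in\mathcal X_1}c_1(x)\kappa(\tau-x),\quad \varphi_2(\tau)=\sum_{y\in\mathcal X_2}c_2(y)\kappa(\tau-y^*),\quad \varphi_3(\tau)=\sum_{x\in\mathcal X_3}c_3(x)\kappa_x(\tau-x).$$

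The coefficients decrease geometrically in the level, while the number and size of the frequencies grow polynomially. Schwartz functions are $O(K)$. So, for a small $\eta$ independent of $D$, the $\varphi_j$ are characteristic functions of $C^\infty$ densities between $K/2$ and $3K/2$. With Example 2, this proves part 1.

Let $p^0_\theta$ be the density of $Z$ when all three latent densities equal $K$. Its characteristic function $\varphi^0_\theta$ is supported in $[-1,1]^2$. The density of $P$ lies between $p^0_\theta/8$ and $4p^0_\theta$.

Expand $\varphi(t)=\varphi_1(t_1)\varphi_2(t_2)\varphi_3(t_1+\theta t_2)$. On the support of the term indexed by $(x,y)$, we have $|t_1+\theta t_2-x-y|\le3$. So only resonant pairs contribute, and their contributions have disjoint supports. Write $(\tau_1,\tau_2)=t-(x,y^*)$. A resonant pair with $x+y\notin\{\pm D_+,\pm D_-\}$ contributes

$$c_1(x)c_2(y)c_3(x+y)\,\varphi^0_\theta(\tau_1,\tau_2). \tag{4.5}$$

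The pairs $(D_-,0)$, $(-w_1/2,D)$, $(D_-,w_1)$ and $(w_1/2,D)$ contribute $\kappa(\tau_1)\kappa(\tau_2)$ multiplied, respectively, by

$$\eta^2,\qquad\eta^3,\qquad\eta^3e^{-\tau_1-\theta\tau_2},\qquad\eta^3e^{-\tau_1-\theta\tau_2}. \tag{4.6}$$

In the last term, $e^{o_1}$ has cancelled against $e^{-(\theta-1)D}$. The products $c_1c_2c_3$ in (4.5) do not depend on $(b_N)$, except for a factor $e^{b_N}$ at the pairs $\pm((v+w_N)/2,-(v-w_N)/2)$.

**Step 3: the bound is small.** Consider any law in (2.6), with slope $\theta'$ and characteristic functions $\varphi',\varphi_j'$. Put $L(x,y)=\log|\varphi'(x,y/\theta')|$ and $u=\log|\varphi_3'|$. Where it is finite, $L(x,y)$ is a function of $x$, plus a function of $y$, plus $u(x+y)$. All three functions vanish at zero. Define

$$\begin{aligned}
\Delta(v,w)&=L\big(\tfrac{v+w}2,\tfrac{v-w}2\big)-L\big(\tfrac{v+w}2,-\tfrac{v-w}2\big),\\
\Lambda_0&=L(\tfrac{w_1}2,D)-L(-\tfrac{w_1}2,D)-L(D_-,w_1)+L(D_-,0)+L(0,w_1),\\
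\Lambda_N&=L(x_N,y_N)-L(x_N,0)-L(0,y_N)\\
&\qquad+N^{-3}\sum_i\big[2\Delta(v_{Ni},w_N)-\Delta(v_{Ni},x_N)-\Delta(v_{Ni},y_N)\big].
\end{aligned}$$

Then $\Delta(v,w)=u(v)-u(w)$, $\Lambda_0=u(w_1)$ and $\Lambda_N=u(w_{N+1})-2u(w_N)$. Let $\Pi_M$ be the set of pairs (4.4) of level at most $M$. Whenever the terms are finite,

$$\sum_{\pi\in\Pi_M}\mu_\pi L(\pi):=\sum_{N=0}^M2^{-N}\Lambda_N=2^{-M}u(w_{M+1}). \tag{4.7}$$

Fix a member $P$ of the family. For $\pi=(x,y)$ put $t_\pi=(x,y/\theta)$. At level $N$ we have $|\varphi(t_\pi)|\ge c2^{-N/2}$ for the undamped pairs. For the damped pairs, $|\varphi(t_\pi)|\asymp2^{-N}/N$ and $|\mu_\pi|=2^{1-N}N^{-3}$. Hence

$$\sum_\pi\Big|\frac{\mu_\pi}{\varphi(t_\pi)}\Big|^2\le C\sum_{N\ge0}2^{-N}+C\sum_{N\in\mathbb B}\frac1N\le C.$$

The functions $e^{it_\pi^\top z}$ are orthonormal under $p^0_\theta$, because their frequencies are separated. Therefore

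$$f(z)=\sum_\pi\mu_\pi e^{it_\pi^\top z}/\varphi(t_\pi)$$

converges in $L_2(P)$, with a norm bounded independently of $D$ and of the member $P$.

Take any path (2.1), with characteristic functions $\varphi_\epsilon$. We evaluate it at $\epsilon=2^{-3M/4}$, where $M\to\infty$ with $M+1\in\mathbb B$. Put $t_\pi^\epsilon=(x,y/\theta_\epsilon)$. The damped pairs in $\Pi_M$ have level at most $(M+1)/4$. So, uniformly on $\Pi_M$,

$$|t^\epsilon_\pi-t_\pi|=O(\epsilon M^C),\qquad|\varphi(t_\pi^\epsilon)|\ge c2^{-M/2},\qquad\sup|\varphi_\epsilon-\varphi|=O(\epsilon)=o(2^{-M/2}).$$

Thus (4.7) applies to both $P$ and $P_\epsilon$. In both cases $L(x_M,y_M)\le u(w_{M+1})\le0$, so its right side is $O(M2^{-M})=o(\epsilon)$. Subtracting the two identities gives

$$\sum_{\Pi_M}\mu_\pi\log\Big|\frac{\varphi_\epsilon(t_\pi^\epsilon)}{\varphi(t_\pi^\epsilon)}\Big|+\sum_{\Pi_M}\mu_\pi\log\Big|\frac{\varphi(t_\pi^\epsilon)}{\varphi(t_\pi)}\Big|=o(\epsilon). \tag{4.8}$$

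In the second sum, the pairs of type (4.5) contribute $O(\epsilon^2M^C)$. The factors $\kappa$ at $(\pm w_1/2,D)$ cancel each other, and the factor $\kappa$ at $(D_-,w_1)$ contributes $O(\epsilon^2)$. The two exponentials in (4.6) remain. The sum is therefore $\epsilon h(D-w_1)/\theta+o(\epsilon)$.

For the first sum, put $f_\epsilon(z)=\sum_{\Pi_M}\mu_\pi e^{i(t_\pi^\epsilon)^\top z}/\varphi(t^\epsilon_\pi)$. The absolute values of its coefficients sum to $O(M^C)$. Since $E|Z|^2<\infty$, it differs from the corresponding partial sum of $f$ by $O(\epsilon M^C)$ in $L_2(P)$. So $f_\epsilon\to f$ in $L_2(P)$. Expanding the logarithm, the first sum equals

$$\operatorname{Re}\int f_\epsilon\,d(P_\epsilon-P)+O(M^C\epsilon^22^{M/2}),$$

and the remainder is $o(\epsilon)$. By (2.1),

$$\int f_\epsilon\,d(P_\epsilon-P)=2\int f_\epsilon\sqrt{dP}\big(\sqrt{dP_\epsilon}-\sqrt{dP}\big)+\int f_\epsilon\big(\sqrt{dP_\epsilon}-\sqrt{dP}\big)^2=\epsilon E(fs)+o(\epsilon).$$

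Now (4.8) yields $h=-\theta E(s\operatorname{Re}f)/(D-w_1)$ for every path. After centering, $-\theta\operatorname{Re}f/(D-w_1)$ is a gradient. Hence $V_{\rm eff}\le C/(D-w_1)^2$, and a large $D$ gives part 2.

**Step 4: no estimator is that accurate.** Give all the $b_N$ and $\sigma_{Ni}$ independent uniform priors. Fix $N\in\mathbb B$, and condition on all indices except $b=b_N$ and $\sigma=(\sigma_{Ni})_i$. Let $n=n_N=\lfloor c_0D^24^N\rfloor$, with $c_0$ to be chosen. Write $P_{b,\sigma}$ for the law of $Z$, and $P_b^*$ for the law obtained by setting $\sigma=0$.

The density of $P_{b,\sigma}$ is $p_b^*+\sum_i\sigma_ie_i$. By (4.5), each $e_i/p^0_\theta$ is a sum of four exponentials with coefficients $O(2^{-N}/N)$. These exponentials are all orthonormal under $p^0_\theta$, and $p_b^*\ge p^0_\theta/8$. So the matrix $\Xi=(\int e_ie_l/p_b^*)$ has operator norm $O(4^{-N}N^{-2})$.

Let $\bar P_b$ be the average of $P_{b,\sigma}^n$ over $\sigma$. With $\sigma'$ an independent copy of $\sigma$,

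$$1+\chi^2\big(\bar P_b,(P_b^*)^n\big)=E(1+\sigma^\top\Xi\sigma')^n\le Ee^{n\sigma^\top\Xi\sigma'}\le e^{n^2|\Xi|^2N^3/2}=e^{O(D^4/N)}\to1. \tag{4.9}$$

Next let $b$ vary over $[0,1/4]$. The damped pairs of level $N$ are absent from $P_b^*$. By (4.5) and (4.6), $p_b^*$ therefore depends on $b$ only through $\theta$. Differentiating these terms gives

$$|\partial_\theta p_b^*(z)|\le C\big(|\partial_\theta p^0_\theta(z)|+(1+|z|)p^0_\theta(z)\big),$$

with $C$ independent of $D$. Indeed, the frequencies $y/\theta$ that move with $\theta$ do not involve $D$, and $\sum|c_1c_2c_3|(1+|y|)\le C$ over the pairs (4.5). The inverse Fourier transforms of the envelopes in (4.6), and of their $\theta$-derivatives, are $O(K(z_1)K(z_2))=O(p^0_\theta(z))$.

The family $p^0_\theta$ has bounded Fisher information and bounded second moments. Hence the Fisher information of $P_b^*$ for $\theta$ is bounded independently of $D$. The slopes at $b=0$ and $b=1/4$ differ by $2^{-N-1}/D$. So, for a small absolute constant $c_0$, the total variation distance between $(P_0^*)^n$ and $(P_{1/4}^*)^n$ is at most $1/4$.

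By (4.9), the distance between $\bar P_0$ and $\bar P_{1/4}$ is at most $1/3$ for large $N\in\mathbb B$, uniformly in the conditioning indices. The two-point testing bound now shows that the prior mean of

$$P\big(|T_{n_N}-\theta|\ge2^{-N-2}/D\big)$$

is at least $1/3$. For large $N$ we have $\sqrt{n_N}\,2^{-N-2}/D\ge c:=\sqrt{c_0}/5$. By the reverse Fatou lemma, the prior mean of $\limsup_nP(\sqrt n|T_n-\theta|\ge c)$ is at least $1/3$. This proves part 3.

For an efficient estimator, the same limit is at most $V_{\rm eff}/c^2$ by Chebyshev's inequality. This gives the last assertion. $\square$

## References

[1] Ben-Moshe, D. (2014). Identification of linear regressions with errors in all variables. arXiv:1404.1473.

[2] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press.

[3] Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* **15**, 513–540.

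[4] Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. *J. Econometrics* **149**, 12–25.

[5] Browne, M. W. and Shapiro, A. (1988). Robustness of normal theory methods in the analysis of linear latent variate models. *British J. Math. Statist. Psych.* **41**, 193–208.

[6] Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16**, 797–834.

[7] Carrasco, M. and Florens, J.-P. (2014). On the asymptotic efficiency of GMM. *Econometric Theory* **30**, 372–406.

[8] Carswell, B., MacCluer, B. D. and Schuster, A. (2003). Composition operators on the Fock space. *Acta Sci. Math. (Szeged)* **69**, 871–887.

[9] Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.* **34**, 2825–2855.

[10] Erickson, T. and Whited, T. M. (2002). Two-step GMM estimation of the errors-in-variables model using high-order moments. *Econometric Theory* **18**, 776–799.

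[11] Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13**, 203–210.

[12] Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. Verw. Gebiete* **47**, 13–17.

[13] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[14] Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

[15] Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16**, 483–520.

[16] Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90–120.

[17] Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

[18] Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18**, 375–389.

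[19] Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–938.

[20] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press.

[21] Wang, K. and Seigal, A. (2026). Identifiability of overcomplete independent component analysis. *Bernoulli* **32**, 1713–1736.

[22] Wang, S. and Peng, H. (2023). Improving estimation efficiency in structural equation models by an easy empirical likelihood approach. arXiv:2301.09704.
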